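# The Price of Virality for Opinion Dynamics in Online Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign that controls $k$ accounts in a social network can change the opinions of these users directly, or it can use them to start a cascade. We ask how much more polarization the second option can produce, and we call the worst-case ratio the *price of virality*. We work in the spread–acknowledge model of Tu and Neumann with weighted cascade probabilities. Let $\Delta$ be the maximum degree and let $\delta$ be the probability that a user who reacts to the content also shares it. For polarization and controversy, the price is $\Theta(\Delta\min\{k,\Delta^{1/3}\})$ for every fixed $\delta<1$, and it is $\Theta(\Delta^2)$ for $\delta=1$. For $k\ge\Delta^{1/3}$ we determine the whole transition between these regimes up to absolute constants. For the other four indices of the model, the price is $\Theta(\Delta)$ for all $k$ and $\delta$. None of the bounds depends on the size of the network. The main tool is a conservation law: a cascade that concentrates in a community wastes activation attempts, and the expected waste is at most the total degree of the seeds.

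## 1 Introduction

Attacks on opinion formation are often modelled by an adversary who changes the innate opinions of $k$ users in the Friedkin–Johnsen (FJ) model [4, 6, 15]. Tu and Neumann [14] introduced a model in which these users instead share a piece of content, and everybody who reacts to it adjusts their opinion. They compared the two kinds of campaigns on real networks. The viral campaign increased polarization by up to 75 times as much as a direct one, and on three datasets it exceeded an analytic upper bound for all direct campaigns.

However, it is not known how large this advantage can be, and counting the reached users does not settle the matter. Peer pressure erases changes that are scattered over the network and preserves changes that fill a community. Moreover, polarization is quadratic, so rare large cascades can dominate its expectation. We therefore ask:

1. *By what factor can a viral campaign outperform the best direct campaign with the same budget?*
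2. *How much of this factor is due to hubs, and how much to resharing?*
3. *Can a non-polarizing campaign polarize a network whose opinions are random?*

**Our contributions.** We answer these questions for the edge probabilities used in the experiments of [14]. The table gives the price of virality for polarization and controversy.

| Networks | Fixed $\delta<1$ | $\delta=1$ |
|---|---|---|
| maximum degree at most $\Delta$ | $\Theta(\Delta\min\{k,\Delta^{1/3}\})$ | $\Theta(\Delta^2)$ |
| $\Delta$-regular | $\Theta(1)$ | $\Theta(\Delta^2)$ |

Thus a viral campaign can have a superlinear advantage in $\Delta$, although each seed reaches at most $\Delta$ further users in expectation. For the sum, internal conflict, disagreement and disagreement–controversy indices this is impossible: their price is $\Theta(\Delta)$.

We also prove an absolute bound. In a regular network, $k$ seeds that shift opinions by at most $\varepsilon$ raise the square root of the expected polarization by at most $5\varepsilon\sqrt k$, whatever the degree.

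Finally, marketing campaigns had little effect on polarization in the experiments of [14] with uniformly random opinions. We show that this depends on the network. There are networks on which marketing from a vanishing fraction of seeds multiplies polarization by an unbounded factor, while every direct campaign multiplies it by $1+o(1)$.

All proofs are in Appendix A.

## 2 Related work

Chen and Rácz [4] and Gaitonde, Kleinberg and Tardos [6] bound the discord that a direct campaign can cause. Tu, Neumann and Gionis [15] study such campaigns under limited information. Tu and Neumann [14] observe that a viral marketing campaign is at least as good as a direct one for the sum index; for the other indices their comparison is experimental. Biondi et al. [3] study a different coupling of cascades with the FJ model. We know of no earlier worst-case bound on the advantage of a viral campaign for the quadratic indices.

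The closest results concern the *number* of reached users. For degree-normalized cascades on undirected graphs, its expectation is at most the number of seeds plus their total degree; see Lim, Ozdaglar and Teytelboym [9] and Schoenebeck and Tao [11]. Our Lemma 5 contains this bound. Together with our Lemma 8 it would give only $O(\Delta^3)$ for polarization and $O(\Delta^2)$ for disagreement. Lemonnier, Scaman and Vayatis [8] bound the reach in terms of a spectral radius and the number of nodes.

Several of our tools are classical. We use Sellke's threshold construction [12] and explore cascades with martingales, as in Nachmias and Peres [10]. The cubic term in Lemma 7 parallels the tree-graph bound of Aizenman and Newman [1]. Our extremal networks are random lifts [2].

## 3 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and unit weights. Its degrees $d_v$ lie in $[d_{\min},\Delta]$, and $\operatorname{vol}(X)=\sum_{v\in X}d_v$. Let $W$ be the adjacency matrix, $D$ the degree matrix and $L=D-W$. We write $c,C$ for positive absolute constants that may change between occurrences.

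**Indices.** Innate opinions $s\in[0,1]^n$ lead to the FJ equilibrium $Ks$, where $K=(I+L)^{-1}$ [5]. The matrix $K$ is symmetric and stochastic. The *sum* index is $\mathbf 1^\top s$. The other indices are quadratic forms $Q(s)=s^\top Ms$.

| Index | $M$ |
|---|---|
| Polarization | $K(I-\mathbf 1\mathbf 1^\top/n)K$ |
| Controversy | $K^2$ |
| Disagreement | $KLK$ |
| Disagreement–controversy | $K$ |
| Internal conflict | $KL^2K$ |

All five matrices satisfy $0\preceq M\preceq I$, so $\sqrt Q$ is a seminorm. The first four also satisfy $M\preceq K$.

**Spread–acknowledge model.** We use weighted cascade probabilities $p_{uv}=1/d_v$ [7] and $\delta\in(0,1]$. The seeds $S$ are *spreaders*, and each spreader makes one *attempt* at each of its neighbors. Independently of the past, an attempt at $v$ *succeeds* with probability $1/d_v$. A successful attempt *converts* $v$ into a spreader with probability $\delta$.

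Let $B$ be the final set of spreaders. The set $A\supseteq B$ of *reached* users consists of the seeds and the targets of successful attempts.

A reached user $v$ changes its innate opinion from $s_v$ to $s_v+b_v$. We allow any $b\in[-\varepsilon,\varepsilon]^n$ with $s+b\in[0,1]^n$. This covers the polarizing campaigns of [14] and their marketing campaigns, for which $b_v=\min\{\varepsilon,1-s_v\}$. Write $b_X$ for $b$ with the entries outside $X$ set to zero. By [14, Lemma 1], the final expressed opinions are $K(s+b_A)$.

## 4 The Price of Virality

For an index $\mathcal I$ and a budget $k$, let
$$
\mathrm{Viral}=\max_{|S|\le k}\mathbb E\,\mathcal I(s+b_A),\qquad \mathrm{Direct}=\max_{|T|\le k}\mathcal I(s+b_T).
$$
The *price of virality* $\mathrm{PoV}(\Delta,k,\delta)$ is the smallest $\rho$ such that $\mathrm{Viral}\le\rho\cdot\mathrm{Direct}$ for all $G,s,b$ as above. Throughout, $\Delta$ exceeds a suitable absolute constant. We set
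$$
\chi=\frac1{1-\delta},\qquad \kappa=\chi^2\max\{1,\chi/k\},
$$
and both are infinite if $\delta=1$.

**Theorem 1.** *Let $U=\min\{\Delta^2,\Delta^{4/3}\kappa^{1/3}\}$. For polarization and for controversy,*
$$
c\min\{U,\ \Delta k\kappa\}\ \le\ \mathrm{PoV}\ \le\ C\min\{U,\ \chi\Delta k\kappa\}.
$$
*If $G$ is restricted to be $\Delta$-regular, the price is $\Theta(\min\{\Delta^2,\kappa\})$.*

The table in Sec. 1 follows. If $k\ge\Delta^{1/3}$, then $\Delta k\kappa\ge U$, so the price is $\Theta(U)$ uniformly in $\delta$. For example, if also $k\ge\chi$, it is $\Theta(\min\{\Delta^2,\Delta^{4/3}(1-\delta)^{-2/3}\})$.

**Theorem 2.** *For the sum, internal conflict, disagreement and disagreement–controversy indices, $\mathrm{PoV}=\Theta(\Delta)$, uniformly in $k$ and $\delta$.*

**Other baselines.** The lower bounds use marketing campaigns with $s=0$. For fixed $\varepsilon$, they also hold against direct campaigns that rewrite $k$ opinions arbitrarily, as in [4]. The upper bounds for general graphs also hold for the *increase* $\mathcal I(\cdot)-\mathcal I(s)$, provided that the direct campaign may choose between the shifts $b_T$ and $-b_T$.

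**Absolute bounds.** The next theorem holds for every $\delta$ and does not involve $n$.

**Theorem 3.** *For polarization, controversy, disagreement and disagreement–controversy, every seed set $S$ satisfies*
$$
\sqrt{\mathbb E\,Q(s+b_A)}\le\sqrt{Q(s)}+5\varepsilon\sqrt{\operatorname{vol}(S)/d_{\min}}.
$$

**Random opinions.** The separation also occurs when opinions are initialized as in the main experiments of [14].

**Corollary 4.** *For every $k\ge\Delta^{1/3}$ and every $\delta$, there is a connected graph of maximum degree $\Delta$ with $n=\Theta(k\Delta^{2/3})$ on which the following holds for independent uniform opinions.*

- *Marketing from a fixed set of $k$ seeds multiplies the expected polarization by $\Omega(\varepsilon^2\Delta^{2/3})$.*
- *Rewriting $k$ opinions arbitrarily, even after seeing $s$, multiplies it by at most $1+O(\Delta^{-1/3})$.*

## 5 Bounding the Price

### 5.1 Wasted attempts

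An attempt at $v$ is *fresh* if $v$ has not been reached before it, and *wasted* otherwise. Let $F_v$ be the number of fresh attempts at $v$, let $\omega_v$ be the expected number of wasted ones, and let $x_v=\Pr[v\in A\setminus S]$.

**Lemma 5.** *We have*
$$
\sum_v\omega_v+\mathbb E\operatorname{vol}(A\setminus B)=\operatorname{vol}(S),\qquad \sum_v x_v\le\operatorname{vol}(S),\qquad \mathbb E F_v^2\le d_v(4\omega_v+x_v).
$$

The first identity limits the total waste. The last inequality shows that surrounding a user with spreaders causes waste. Together they limit the part of a campaign that survives peer pressure.

**Lemma 6.** *Let $\lambda_v=8\omega_v+6x_v$. Then $\lambda_v\le14\Delta$ and $\sum_v\lambda_v\le14\operatorname{vol}(S)$. If $0\preceq M\preceq K$, then for every $b\in\mathbb R^n$,*
$$
\mathbb E\,Q(b_{A\setminus S})\le\sum_v\lambda_vb_v^2/d_v .
$$

For users of high degree we use a different bound.

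**Lemma 7.** *If $\delta<1$ and $|S|\le k$, then $\mathbb E[\operatorname{vol}(A\setminus S)^2]\le9k^2\Delta^2\kappa$.*

### 5.2 Comparing with direct campaigns

Let $\Gamma=\max_{|T|\le k}Q(b_T)$.

**Lemma 8.**

1. *$Q(b_X)\le(1+|X|/k)^2\,\Gamma$ for every $X\subseteq V$.*
2. *If $0\le\mu_v\le\mu$ and $\sum_v\mu_v\le k\mu$, then $\sum_v\mu_vb_v^2M_{vv}\le4\mu\Gamma$.*
3. *$M_{vv}\ge1/9$ for internal conflict; $M_{vv}\ge1/(9d_v)$ for disagreement and disagreement–controversy; and $M_{vv}\ge1/(18d_v^2)$ for polarization and controversy.*

For polarization, Lemmas 6–8 show that users of degree at most $d$ contribute $O(\Delta d)\Gamma$ and the others contribute $O(1+\kappa\Delta^2/d^2)\Gamma$. Balancing these terms gives the exponent $4/3$. Small budgets need one more estimate.

**Lemma 9.** *For polarization and controversy, if $\delta<1$ and $|S|\le k$, then $\mathbb E\,Q(b_A)\le C\chi\Delta k\kappa\,\Gamma$.*

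### 5.3 Networks that attain the bounds

The extremal networks consist of two well-connected communities of hubs and followers, joined by two edges.

**Lemma 10.** *Let $1\le\bar\chi\le\chi$ and $\bar\kappa=\bar\chi^2\max\{1,\bar\chi/k\}$. Let $d\le\Delta$ be an integer with $d^3\ge\Delta\bar\kappa$. Then there is a connected graph with $n=\Theta(kd^2+\Delta)$ nodes, all of degree $d$ or $\Delta$ and at least half of degree $d$, such that for both polarization and controversy:*

1. *some set of $k$ seeds satisfies $\mathbb E\,Q(\mathbf 1_A)\ge c\,k^2\bar\kappa\Delta^2/(d^2n)$;*
2. *every $y\in[-1,1]^n$ with $j$ nonzero entries satisfies $Q(y)\le C(j/d^2+j^2/n)$.*

## 6 Conclusions

We determined the worst-case advantage of viral over direct campaigns for all six indices, at every budget and every fixed resharing probability. For polarization and controversy, hubs alone allow an advantage of $\Delta^{4/3}$. Regular networks allow an unbounded advantage only as $\delta$ approaches one.

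One gap remains. If $k<\Delta^{1/3}$ and $\delta\to1$, the bounds in Theorem 1 can differ by a factor of up to $O(\chi)$. Our proofs also use that $p_{uv}$ is normalized by the degree, and it would be interesting to treat probabilities learned from data.

## A Omitted Proofs

We execute attempts one at a time, in an order that depends only on the past. We repeatedly use the known estimate
$$
y_v^2\le K_{vv}\cdot y^\top(I+L)y,\qquad K_{vv}\le\frac2{d_v+2}.\tag{1}
$$
To see it, note that $K_{vv}$ is the maximum of $y_v^2/y^\top(I+L)y$. If $y_v=1$, then $v$ contributes $1$ to the denominator and each neighbor $u$ contributes $y_u^2+(1-y_u)^2\ge1/2$.

### A.1 Proof of Lemma 5

Each fresh attempt at $v$ succeeds with probability $1/d_v$, and at most one does. Hence $\mathbb EF_v=d_vx_v$. There are $\operatorname{vol}(B)$ attempts in total, so
$$
\mathbb E\operatorname{vol}(B)=\sum_v(d_vx_v+\omega_v)=\mathbb E\operatorname{vol}(A)-\operatorname{vol}(S)+\sum_v\omega_v .
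$$
This is the first claim.

Every user in $B\setminus S$ wastes an attempt on the user who converted it, so $\mathbb E|B\setminus S|\le\sum_v\omega_v$. Since $|A\setminus B|\le\operatorname{vol}(A\setminus B)$, the second claim follows.

The third claim is trivial for seeds, so fix $v\notin S$. Give each user an independent sequence of outcomes, and let the $j$-th attempt at that user use the $j$-th outcome. Each user then has a threshold, namely the index of its first converting outcome. The set $B$ is the smallest superset of $S$ that contains every user whose number of neighbors in the set meets its threshold.

Let $\tau$ be the index of the first success in the sequence of $v$. Let $m\le d_v$ be the number of spreading neighbors of $v$ in the modified process in which $v$ never spreads. Then $m$ and $\tau$ are independent.

In the real process $v$ receives at least $m$ attempts, and it receives exactly $m$ if $m<\tau$. Therefore $F_v\le m$, and at least $(m-\tau)^+$ attempts at $v$ are wasted. For $j\le d_v$,
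$$
\mathbb E(j-\tau)^+=\sum_{i=1}^{j-1}\big(1-(1-1/d_v)^i\big)\ge\sum_{i=1}^{j-1}\frac i{2d_v}=\frac{j(j-1)}{4d_v}.
$$
Thus $\mathbb E[F_v(F_v-1)]\le\mathbb E[m(m-1)]\le4d_v\omega_v$. Adding $\mathbb EF_v=d_vx_v$ finishes the proof. ∎

### A.2 Proof of Lemma 6 and Theorem 3

The bounds on $\lambda$ follow from $\omega_v\le d_v$, $x_v\le1$ and Lemma 5. Write
$$
\mathbf 1[v\in A\setminus S]=F_v/d_v+\xi_v .
$$
Here $\xi_v$ is the sum of $\mathbf 1[\text{success}]-1/d_v$ over the fresh attempts at $v$. These terms are martingale differences, and each attempt has only one target. Hence $\mathbb E[\xi_u\xi_v]=0$ for $u\ne v$, and $\mathbb E\xi_v^2\le\mathbb EF_v/d_v=x_v$.

We use $M\preceq I$ for the first part and $M_{vv}\le K_{vv}\le2/d_v$ for the second. This gives
$$
\mathbb E\,Q(b_{A\setminus S})\le2\sum_vb_v^2\frac{\mathbb EF_v^2}{d_v^2}+2\sum_vb_v^2M_{vv}x_v\le\sum_v\frac{b_v^2}{d_v}(8\omega_v+6x_v),
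$$
which proves the lemma.

It follows that $\mathbb E\,Q(b_{A\setminus S})\le14\varepsilon^2\operatorname{vol}(S)/d_{\min}$. Also $Q(b_S)\le\varepsilon^2|S|\le\varepsilon^2\operatorname{vol}(S)/d_{\min}$. The triangle inequality for $\sqrt{\mathbb E\,Q}$ gives Theorem 3, since $1+\sqrt{14}<5$. ∎

### A.3 Proof of Lemma 7

Let $Y=\operatorname{vol}(B)$ be the number of attempts. Sum the degrees of the targets of all converting attempts, and separately of all successful attempts. The conditional means per attempt are $\delta$ and $1$, and the conditional variances are at most $\Delta$. Hence
$$
Y\le k\Delta+\delta Y+Z_1,\qquad \operatorname{vol}(A\setminus S)\le Y+Z_2,
$$
where $\mathbb EZ_i=0$ and $\mathbb EZ_i^2\le\Delta\,\mathbb EY$.

The first inequality gives $Y\le\chi(k\Delta+Z_1)$, so $\mathbb EY\le\chi k\Delta$. The $L^2$ norm of $\operatorname{vol}(A\setminus S)$ is therefore at most
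$$
\chi k\Delta+(\chi+1)\Delta\sqrt{\chi k}\le3k\Delta\sqrt\kappa .\qquad∎
$$

### A.4 Proof of Lemma 8

(1) Split $X$ into $\lceil|X|/k\rceil$ sets of size at most $k$ and use the triangle inequality.

(2) Let $|T|\le k$ and let $T'$ be a uniformly random subset of $T$. Then
$$
\Gamma\ge\mathbb E\,Q(b_{T'})=\tfrac14Q(b_T)+\tfrac14\sum_{v\in T}b_v^2M_{vv}.
$$
So the $k$ largest values of $b_v^2M_{vv}$ sum to at most $4\Gamma$. The weighted sum is at most $\mu$ times that sum.

(3) Let $z=Ke_v$. By (1) at the start of the appendix, $(Lz)_v=1-K_{vv}\ge1/3$. The internal conflict of $e_v$ is $\|Lz\|^2\ge1/9$. Its disagreement is at least
$$
\sum_{u\sim v}(z_v-z_u)^2\ge(Lz)_v^2/d_v\ge1/(9d_v).
$$
Let $\bar z$ be the mean of $z$. Then $(Lz)_v=\langle Le_v,z-\bar z\mathbf 1\rangle$ and $\|Le_v\|^2\le2d_v^2$. Hence the polarization of $e_v$ is at least $1/(18d_v^2)$. Finally, controversy dominates polarization, and disagreement–controversy dominates disagreement. ∎

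### A.5 Proof of Lemma 9

Let $T_0$ contain the $k$ users with the largest values of $b_v^2M_{vv}$. Then $Q(b_{A\cap T_0})\le\Gamma$. By Lemma 8, every other user satisfies $b_v^2\le72d_v^2\Gamma/k$.

Put $\|y\|_*=\|KDy\|$. Since $K$ is entrywise nonnegative, this norm is monotone on nonnegative vectors, and
$$
Q(b_{A\setminus T_0})\le(72\Gamma/k)\,\|\mathbf 1_A\|_*^2.\tag{2}
$$

*Step I: A random walk estimate.* Let $P=D^{-1}W$. For a unit vector $g$, set $z=Kg$, so that $z^\top(I+L)z\le1$. Estimate (1) gives $|z_u|\le\sqrt{2/d_u}$.

The matrix $P$ is self-adjoint for the inner product given by $D$. Its eigenvalues $\theta$ lie in $[-1,1]$ and satisfy $(1-\theta^t)^2\le2t(1-\theta)$. Hence
$$
d_u(z-P^tz)_u^2\le2t\,z^\top Lz\le2t .
$$
Since $\langle g,KDP^te_u\rangle=d_u(P^tz)_u$, we obtain $\|P^te_u\|_*\le\sqrt{2d_u}\,(1+\sqrt t)$.

Let $h_u=e_u+\sum_{t\ge1}\delta^{t-1}P^te_u$. Jensen's inequality gives $\sum_{t\ge1}\delta^{t-1}\sqrt t\le\chi^{3/2}$. Therefore $\|h_u\|_*^2\le18\chi^3d_u$.

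*Step II: A branching process.* Place a fertile particle on each seed. A fertile particle makes an attempt at each neighbor $v$ of its node. With probability $1/d_v$ the attempt places a particle at $v$, which is fertile with probability $\delta$.

Let the vector $Z$ count the particles at each node. The cascade is obtained by ignoring the offspring of all but the first fertile particle at each node, so we may assume $\mathbf 1_A\le Z$. We have $\mathbb EZ=\sum_{u\in S}h_u$, and the expected number of attempts is $\chi\operatorname{vol}(S)$.

Expose the attempts one by one. An attempt at $v$ contributes, in conditional expectation, the vector $0$, $e_v$ or $h_v$. The contribution is nonzero with probability $1/d_v$. So the corresponding increment of the Doob martingale of $Z$ has expected squared norm at most $\|h_v\|_*^2/d_v\le18\chi^3$. Consequently,
$$
\mathbb E\|Z\|_*^2\le18\chi^3k^2\Delta+18\chi^4k\Delta\le36\chi k^2\Delta\kappa .
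$$
Substituting this in (2) proves the lemma. ∎

### A.6 Proof of Lemma 10

In this proof we write $\chi,\kappa$ for $\bar\chi,\bar\kappa$, and we use only that $\delta\ge1-1/\chi$. Set
$$
r=\max\{k,\chi\},\qquad N=\lceil kd^2/\Delta\rceil .
$$
The assumptions give $d\ge\Delta^{1/3}$, $d\ge\chi$ and $dN\ge k\kappa=r\chi^2$.

Let $G_0$ be a random $N$-lift of the complete bipartite graph $K_{d,\Delta}$. It has $d$ classes of *hubs* and $\Delta$ classes of *followers*, each with $N$ nodes. Every hub class is joined to every follower class by an independent uniform perfect matching. Hubs have degree $\Delta$ and followers have degree $d$. Fix $k$ hubs as seeds.

*Step I: With probability at least $1-\Delta e^{-cd}$, the Laplacian of $G_0$ has $\lambda_2\ge cd$.*

Partition the hub classes into groups of three, four or five classes, and do the same for the follower classes. Each pair of a hub group and a follower group spans a random lift of one of finitely many base graphs. These lifts are independent.

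Amit and Linial [2] prove that, for a connected base graph with more edges than nodes, a random $N$-lift has edge expansion at least a positive constant with probability tending to one as $N\to\infty$. For each of the finitely many remaining $N$, the lift is connected with positive probability. By Cheeger's inequality, there are absolute constants $c_0,p_0>0$ such that each pair has $\lambda_2\ge c_0$ with probability at least $p_0$. Call such a pair *good*.

Consider the graph on the groups whose edges are the good pairs. Its expected Laplacian is at least $p_0d/5$ on $\mathbf 1^\perp$. The matrix Chernoff bound [13] concerns a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$ whose expectation is at least $\mu I$. It states that the smallest eigenvalue is at least $\mu/2$, except with probability $me^{-\mu/(8R)}$.

We apply it with $R=2$. With the stated probability, the graph of good pairs has second Laplacian eigenvalue $\gamma\ge p_0d/10$. Its minimum degree is then at least $\gamma/2$.

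For a vector $f$ on $G_0$, let $m_\alpha$ be its mean on group $\alpha$ and let $v_\alpha$ be its sum of squared deviations there. A good pair $\alpha,\beta$ contributes at least
$$
c_0\big(v_\alpha+v_\beta+\tfrac32N(m_\alpha-m_\beta)^2\big)
$$
to the Laplacian form of $f$. Let $\bar m$ be the average of the $m_\alpha$. Summing over good pairs gives at least
$$
c_0\gamma\sum_\alpha\big(\tfrac12v_\alpha+\tfrac32N(m_\alpha-\bar m)^2\big)\ge\tfrac3{10}c_0\gamma\,\|f-\bar m\mathbf 1\|^2 .
$$

*Step II: With probability at least $ck/r$ over $G_0$ and the cascade, at least $c\,r\chi\Delta/d$ followers are reached.*

Let $\chi_0$ be a large absolute constant, and first suppose $\chi\le\chi_0$. A follower with $j$ seed neighbors is reached directly from them with probability at least $j/(2d)$. These events are independent, and their probabilities sum to at least $k\Delta/(2d)\ge1/2$. The Paley–Zygmund inequality gives the claim.

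Now suppose $\chi>\chi_0$. We reveal the graph together with a subset of the spreaders, which we call *found*. Each node has one *slot* for each class on the opposite side. A slot is *live* if the attempt along it converts. This has probability $\delta/d$ for hubs and $\delta/\Delta$ for followers, independently of the matchings.

Initially the seeds are found and placed in a queue. A round proceeds as follows.

- Remove a hub from the queue. Test its slots whose edges are unrevealed, and reveal the endpoints of the live ones. These followers are now found.
- For each newly found follower, test its other $d-1$ slots and reveal the endpoints of the live ones. We call each such slot a *shot*.
- If a shot hits an unfound hub, that hub is found and queued. Otherwise the shot is a *collision*, and we delete the hub from the queue if it is there.

Unfound nodes have no revealed edges, and queued hubs have at most one. So a newly revealed endpoint in a class with $j$ found nodes is unfound with probability at least $1-j/N$.

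Call the state *safe* if at most $3r\chi$ hubs and at most $2r\chi\Delta/d$ followers are found. Consider a round that starts in a safe state. Let $F$ be the number of new followers, $Z$ the number of shots and $H$ the number of collisions.

The variable $F$ is a sum of independent indicators. Since $dN\ge r\chi^2$ and $\Delta\ge\chi$,
$$
\frac\Delta d\ge\mathbb EF\ge\frac\delta d\Big(\Delta-1-\frac{2\Delta}\chi\Big)\ge\frac\Delta d\Big(1-\frac4\chi\Big).
$$
Given $F$, the variable $Z$ is binomial with parameters $F(d-1)$ and $\delta/\Delta$. Thus
$$
1-6/\chi\le\mathbb EZ\le1,\qquad \mathbb EZ^2\le3,\qquad \mathbb E[FZ]\le2\Delta/d .
$$
Jensen's inequality also gives $\Pr[Z=0]\ge(1-1/\Delta)^\Delta\ge1/4$.

A follower that is processed while $j$ hubs are found causes at most $j/(\Delta N)$ collisions in expectation. Hence
$$
\mathbb EH\le\frac{\mathbb E[F(3r\chi+Z)]}{\Delta N}\le\frac{3r\chi+2}{dN}\le\frac5\chi .
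$$
The change $\zeta$ in the queue length satisfies $\zeta\ge Z-1-2H$ and $|\zeta+1|\le Z$. Conditionally on the past, therefore,
$$
\mathbb E\zeta\ge-16/\chi,\qquad \mathbb E\zeta^2\le6,\qquad \Pr[\zeta=-1]\ge1/4.\tag{3}
$$
Let $q_t$ be the queue length after $t$ rounds. Once the state is unsafe or the queue is empty, stop exploring and continue $q_t$ with fair $\pm1$ steps. Then (3) holds at all times.

We claim that $q_t$ reaches $r$ before becoming nonpositive with probability at least $ck/r$. This is trivial if $k\ge\chi$. Otherwise replace each increment by $\zeta'=\min\{\zeta,\chi\}$, which has mean at least $-22/\chi$. Put $\theta=264/\chi\le1$. Since $e^y\ge1+y$ and $e^{-\theta}-1+\theta\ge\theta^2/3$,
$$
\mathbb Ee^{\theta\zeta'}\ge1-22\theta/\chi+\theta^2/12=1 .
$$
The truncated walk is at most $q_t$. It leaves $(0,\chi)$ almost surely, at a value at most $2\chi$. If $p$ is the probability that it leaves at the top, optional stopping gives $e^{\theta k}\le1+pe^{2\theta\chi}$. Thus $p\ge ck/\chi$, as claimed.

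Set $t_0=\lfloor r\chi/64\rfloor$. In the $t_0$ steps after reaching $r$, the accumulated drift is at least $-r/4$. By Kolmogorov's maximal inequality, the martingale part falls to $-r/2$ with probability at most $24t_0/r^2\le3/8$. Hence
$$
\Pr[q_t>0\text{ for all }t\le t_0]\ge ck/r.\tag{4}
$$

Finally, consider the partial sums of $Z$ and $F$ over the rounds executed up to time $t_0$, centered by their conditional means. By the same inequality, they stay within $t_0$ and $t_0\Delta/(4d)$ of zero, respectively, except with probability $O(1/t_0)=O(1/(r\chi))$. For large $\chi_0$, this is less than half of the bound in (4).

When these estimates hold, the state stays safe up to time $t_0$. On the event in (4), all $t_0$ rounds are then executed, and they find at least $t_0\Delta/(4d)$ followers. This completes Step II.

*Step III: Joining two communities.* Call an edge *idle* if the attempts in both directions would fail. Edges are idle independently, each with probability at least $1-2/d$. By Hoeffding's inequality, at least half of them are idle except with probability $e^{-cd\Delta}$.

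This error and the error in Step I are negligible compared with $k/r\ge1/\Delta$. By averaging, we can fix a lift $G_0$ with $\lambda_2\ge cd$ and an edge $uv$ with the following property. With probability at least $ck/r$, the event of Step II occurs and $uv$ is idle.

Take $G_0$ and a copy $G_0'$. Replace the edges $uv$ and $u'v'$ by $uv'$ and $u'v$, and call the result $G$. The degrees are unchanged, and $n=2(d+\Delta)N=\Theta(kd^2+\Delta)$. Deleting an edge lowers $\lambda_2$ by at most $2$, so $G$ is connected.

Couple the attempts $u\to v'$ and $v\to u'$ in $G$ with the attempts $u\to v$ and $v\to u$ in $G_0$. With probability at least $ck/r$, the cascade in $G$ stays in the first copy and satisfies $|A|\ge c\,r\chi\Delta/d$.

*Step IV: Evaluating the indices.* Let $L_0$ and $K_0$ belong to the disjoint union of the two copies. If $z=Ky$, then $z=K_0y'$ with $y'=y-(L-L_0)z$. The vector $y'-y$ has at most four nonzero entries, and $\|y'-y\|_1\le8\|z\|_\infty$.

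Suppose that $y\in[-1,1]^n$ has $j\ge1$ nonzero entries. Then $\|z\|_\infty\le1$. We split $y'$ into its means on the two copies and the remainder, and obtain
$$
Q(y)\le\|K_0y'\|^2\le\frac{2\|y'\|_1^2}n+\frac{\|y'\|^2}{(cd)^2}\le C\Big(\frac{j^2}n+\frac j{d^2}\Big).
$$
This is part (2).

Now let $y=\mathbf 1_A$, with $A$ inside the first copy. Since $K$ is positive semidefinite, estimate (1) bounds all its entries by $2/d$. So $\|z\|_\infty\le2|A|/d$.

Let $\sigma$ equal $1$ on the first copy and $-1$ on the second. As $K_0\sigma=\sigma$,
$$
\langle\sigma,z\rangle=\langle\sigma,y'\rangle\ge|A|-16|A|/d\ge|A|/2 .
$$
Since $\sigma\perp\mathbf 1$, both indices are at least $|A|^2/(4n)$. Step III now gives
$$
\mathbb E\,Q(\mathbf 1_A)\ge c\,\frac kr\cdot\frac{r^2\chi^2\Delta^2}{d^2n}=c\,\frac{k^2\kappa\Delta^2}{d^2n},
$$
which is part (1). ∎

### A.7 Proof of Theorem 1

*Upper bounds.* We have $Q(s)\le\mathrm{Direct}$. Also $Q(b_T)\le2Q(s+b_T)+2Q(s)$, so $\Gamma\le4\,\mathrm{Direct}$. Since $Q(s+b_A)\le2Q(s)+2Q(b_A)$, it suffices to bound $\mathbb E\,Q(b_A)/\Gamma$.

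Fix a real $d\ge1$. Split $A$ into $S$, the other users $A_{\le}$ of degree at most $d$, and the remaining users $A_>$. Clearly $Q(b_S)\le\Gamma$.

Apply Lemma 6 to the restriction of $b$ to users of degree at most $d$. Lemma 8(3) and then Lemma 8(2) with $\mu=14\Delta$ give
$$
\mathbb E\,Q(b_{A_\le})\le18d\sum_v\lambda_vb_v^2M_{vv}\le Cd\Delta\,\Gamma .
$$
Since $|A_>|\le\operatorname{vol}(A\setminus S)/d$, Lemmas 7 and 8(1) give, for $\delta<1$,
$$
\mathbb E\,Q(b_{A_>})\le\big(1+3\Delta\sqrt\kappa/d\big)^2\,\Gamma .
$$
Choosing $d=(\Delta\kappa)^{1/3}$ yields $O(\Delta^{4/3}\kappa^{1/3})$. Choosing $d=\Delta$ makes $A_>$ empty and yields $O(\Delta^2)$ for every $\delta$. Lemma 9 yields $O(\chi\Delta k\kappa)$.

In a regular graph, $|A\setminus S|=\operatorname{vol}(A\setminus S)/\Delta$. Lemmas 7 and 8(1) then yield $O(\kappa)$.

*Lower bounds.* By continuity, we can choose $\bar\chi\le\chi$ with $\bar\kappa=\min\{\kappa,\Delta^2\}$. Use the graph of Lemma 10 with $s=0$ and $b=\varepsilon\mathbf 1$. Since $n=\Omega(kd^2)$, we have $\mathrm{Direct}\le C\varepsilon^2k/d^2$, and arbitrary rewriting achieves at most $Ck/d^2$. Therefore
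$$
\frac{\mathrm{Viral}}{\mathrm{Direct}}\ge c\,\frac{k\bar\kappa\Delta^2}{kd^2+\Delta}\ge c\min\Big\{\frac{\bar\kappa\Delta^2}{d^2},\ \Delta k\bar\kappa\Big\}.
$$
The choice $d=\lceil(\Delta\bar\kappa)^{1/3}\rceil\le\Delta$ gives $c\min\{U,\Delta k\kappa\}$. The choice $d=\Delta$ gives a regular graph and the bound $c\bar\kappa$. ∎

### A.8 Proof of Theorem 2

*Upper bounds.* For the quadratic indices, it again suffices to bound $\mathbb E\,Q(b_{A\setminus S})/\Gamma$. For disagreement and disagreement–controversy, Lemmas 6 and 8 give
$$
\mathbb E\,Q(b_{A\setminus S})\le9\sum_v\lambda_vb_v^2M_{vv}\le C\Delta\Gamma .
$$
For internal conflict, $M\preceq I$ and Lemmas 5 and 8 give
$$
\mathbb E\,Q(b_{A\setminus S})\le\sum_vx_vb_v^2\le9\sum_vx_vb_v^2M_{vv}\le36\Delta\Gamma .
$$
Lemma 5 also gives $\mathbb E|A|\le(\Delta+1)k$. Hence every vector $\ell$ satisfies
$$
\mathbb E\sum_{v\in A}\ell_v\le(\Delta+1)\max_{|T|\le k}\sum_{v\in T}\ell_v.\tag{5}
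$$
Taking $\ell=b$ handles the sum index.

*Lower bounds.* Take a path of $k$ hubs. Attach $\Delta-2$ pendant paths of two nodes to each hub. Let $s=0$ and $b=\varepsilon\mathbf 1$, and seed the hubs. For each of the four indices, a direct campaign achieves at most $\varepsilon k$ (sum) or $\varepsilon^2k$ (quadratic indices), and arbitrary rewriting achieves at most $k$.

Consider a pendant path with middle node $u$ and leaf $v$. Let $Y$ be the restriction of $\mathbf 1_A$ to this path. Then $Y=0$ with probability $1/2$, and otherwise $Y\in\{e_u,e_u+e_v\}$. These vectors are independent across paths. In particular, the expected sum is $\Omega(\varepsilon k\Delta)$.

Estimate (1) gives $K_{uu}\le1/2$, and the equilibrium equation at $v$ gives $K_{uv}=K_{uu}/2$. So if $Y\ne0$ and $z=KY$, then $(Lz)_u=1-z_u\ge1/4$. As in Lemma 8(3), all three quadratic indices satisfy $Q(Y)\ge1/32$.

With an independent copy $Y'$, we get
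$$
\mathbb E\,Q(Y-\mathbb EY)=\tfrac12\mathbb E\,Q(Y-Y')\ge1/128 .
$$
These variances add over the paths, so $\mathbb E\,Q(b_A)\ge\varepsilon^2k(\Delta-2)/128$. ∎

*Increases.* We also verify the statement on increases in Sec. 4. For the sum index it is (5). For a quadratic index,
$$
Q(s+b_X)-Q(s)=\sum_{v\in X}\ell_v+Q(b_X),\qquad \ell_v=2b_v(Ms)_v .
$$
Let $g$ be the largest increase from a shift $\pm b_T$ with $|T|\le k$. Since $Q\ge0$, we have $\sum_{v\in T}\ell_v\le g$. Averaging over the two signs gives $\Gamma\le g$. Inequality (5) and the bounds on $\mathbb E\,Q(b_A)/\Gamma$ now give the claim.

### A.9 Proof of Corollary 4

Apply Lemma 10 with $\bar\chi=1$ and $d=\lceil\Delta^{1/3}\rceil$. Then $kd^2\ge\Delta$, so $n=\Theta(kd^2)$.

Since $M\mathbf 1=0$, the initial expected polarization is $\operatorname{tr}(M)/12$. Lemma 8(3) bounds this below by $\Omega(n/d^2)$. Lemma 10(2) with $j=1$ bounds it above by $O(n/d^2+1)$. It is therefore $\Theta(k)$.

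By Lemma 10(2), rewriting $k$ opinions changes $\sqrt Q$ by $O(\sqrt k/d)$ for every $s$. This multiplies the expected polarization by at most $1+O(1/d)$.

For the marketing campaign, $A$ is independent of $s$, and
$$
\mathbb E[s+b_A\mid A]=\tfrac12\mathbf 1+(\varepsilon-\varepsilon^2/2)\mathbf 1_A .
$$
Jensen's inequality and Lemma 10(1) give
$$
\mathbb E\,Q(s+b_A)\ge\frac{\varepsilon^2}4\,\mathbb E\,Q(\mathbf 1_A)=\Omega\Big(\frac{\varepsilon^2k\Delta^2}{d^4}\Big)=\Omega(\varepsilon^2k\Delta^{2/3}).\qquad∎
$$
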